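# On the Iteration Complexity of Exact-Penalty Semidefinite Programs for Lipschitz Constant Estimation: Growth of Exponential Order with Two Hidden Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

EP-LipSDP recasts the semidefinite program for Lipschitz constant estimation as an eigenvalue problem, which the subgradient method solves to accuracy $\epsilon$ in $O(\epsilon^{-2})$ iterations. We study how far this rate can be improved, assuming exact eigenvectors, no disconnected neurons, and a penalty above an explicit threshold. For scalar networks with one hidden layer, and for almost all fully connected networks of any depth, the objective grows quadratically and Polyak's method needs only $O(\epsilon^{-1})$ iterations. In contrast, for each $k\ge2$ we construct a ReLU network with two hidden layers and fewer than $10k$ neurons whose order of growth is exactly $q=2^k$. From an open set of starting points on this fixed network, Polyak's method needs $\Theta(\epsilon^{-2+2/q})$ iterations, and proximal bundle methods with bounded step size need $\Omega(\epsilon^{-1+2/q})$ descent steps. We also bound the cost of the penalty parameter $\rho$ in the vector-output formulation. On every network, if the step sizes never grow by more than a constant factor, halving the initial norm product bound takes $\Omega(\rho)$ subgradient iterations, or $\Omega(\log\rho)$ iterations of ADAM.

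## 1 Introduction

Upper bounds on the Lipschitz constant of a neural network are used to certify robustness and stability. The product of the weight norms is cheap but conservative. LipSDP (Fazlyab et al., 2019) is much tighter, but interior point solvers run out of memory on large networks.

Wang et al. (2024) moved the semidefinite constraint into the objective by an exact penalty. Their program, EP-LipSDP, can be minimized by first-order methods, and their implementation LipDiff reaches ImageNet scale. They quote the generic iteration bound $O(\epsilon^{-2})$ and suggest bundle methods as an alternative. Since EP-LipSDP is highly structured, one may hope that the true rate is much better.

In this work, we show that this hope is justified for almost every network and false in the worst case. The deciding quantity is the order at which the objective grows away from its minimizers. Under the standing assumptions of Section 3, our contributions are as follows.

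- We prove quadratic growth for every scalar single-layer network and almost every fully connected network, without assuming strict complementarity. Polyak's method then needs $O(\epsilon^{-1})$ iterations.
- We construct networks with two hidden layers whose order of growth is exponential in the number of neurons. On one fixed network with 59 neurons, Polyak's method needs $\Omega(\epsilon^{-1.99})$ iterations from an open set of starting points. Proximal bundle methods with bounded step size do not converge linearly there, whatever the bundle size.
- For the vector-output formulation, we give an iteration lower bound in terms of the penalty parameter. It holds on every network, starts from the analytical initialization of LipDiff, and covers ADAM with step sizes that are nonincreasing up to a constant factor.

## 2 Related Work

Other routes to scalability decompose LipSDP (Xue et al., 2022) or replace it by cheaper estimates (Xu & Sivaranjani, 2024; Chen & Ren, 2026). We know of no earlier error bound or iteration lower bound specific to EP-LipSDP. The faster rates known for the spectral bundle method (Helmberg & Rendl, 2000) in Ding & Grimmer (2023) and Liao et al. (2023) assume strict complementarity.

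Sturm (2000) proved Hölder error bounds for general linear matrix inequalities, and showed by a chain of repeated squarings that they are tight. Our general upper bound is his argument, and our example realizes such a chain inside LipSDP. Hu (2026) and Ding (2026) construct highly singular instances in other classes of semidefinite programs. Our quadratic growth theorem verifies primal nondegeneracy, whose role is classical (Alizadeh et al., 1997; Chan & Sun, 2008), from the layered structure of the network.

Subgradient rates under growth conditions are standard (Polyak, 1969; Yang & Lin, 2018). The black-box bound $\Omega(\epsilon^{-2})$ of Nemirovski & Yudin (1983) covers all methods, but uses instances whose dimension grows as $\epsilon$ shrinks. Our bounds concern specific methods on one fixed instance. In this respect they are closer to work on slow alternating projections (Borwein et al., 2014; Drusvyatskiy et al., 2017). Reddi et al. (2018) observed, in an online setting, that rare large gradients can mislead ADAM.

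## 3 Background

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\lambda^+_{\max}=\max(0,\lambda_{\max})$. Constants in $O,\Omega,\Theta$ may depend on the network, the penalty and the fixed parameters of a method, except in the bounds that are stated in terms of $\rho$.

### 3.1 A Brief Review of EP-LipSDP

Consider a network with weights $W^{(0)},\dots,W^{(d-1)}$, output matrix $V$, and $N$ hidden neurons in $d$ layers. Assign a variable $z_i$ to each hidden neuron, let $z^{(k)}$ collect layer $k$, and put $z^{(0)}=x$. If neuron $i$ lies in layer $k$ and has incoming weights $W_i$, set
$$p_i=W_iz^{(k-1)},\qquad c_i=\|W_i\|^2\prod_{l=0}^{k-2}\|W^{(l)}\|^2 .$$
Let $M(\gamma,\tau)$ be the symmetric matrix of the quadratic form
$$-\gamma\|x\|^2+2\sum_i\tau_iz_i(p_i-z_i)+\|Vz^{(d)}\|^2. \tag{1}$$
LipSDP computes the Lipschitz bound $L$ given by $L^2=\min\{\gamma: M(\gamma,\tau)\preceq0\}$. The diagonal entries force $\tau\ge0$.

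For $y=(\zeta,\gamma,\lambda,\tau)\ge0$, let $C(y)$ be the matrix of the following form in $(\xi,x,z)$:
$$\Big(\gamma+\sum_ic_i\lambda_i-\zeta\Big)\xi^2-\gamma\|x\|^2+2\sum_i\tau_iz_i(p_i-z_i)-\sum_i\lambda_iz_i^2+\omega .$$
Wang et al. (2024) use two choices of $\omega$. Their *scalar form* has $V=v$ a row vector and $\omega=2\xi\,vz^{(d)}$. Their *vector form* allows any $V$ and has $\omega=\|Vz^{(d)}\|^2$. EP-LipSDP is
$$\min_{y\ge0}\ J(y)=\zeta+\rho\,\lambda^+_{\max}(C(y)). \tag{2}$$
They prove that $\rho_0=2+\sum_ic_i$ is an exact penalty: the optimal value $J^*$ is $2L$ in the scalar form and $L^2$ in the vector form. We call $y\geq0$ *feasible* if $C(y)\preceq0$.

**Standing assumptions.** Every hidden neuron has a nonzero incoming weight and a nonzero outgoing weight. Except in Theorem 5, we assume
$$\rho>\rho_1:=2+\sum_{k=1}^d\prod_{l=0}^{k-1}\|W^{(l)}\|^2 .$$
Lemma 1 shows that these penalties are exact. They include $\rho_0$ whenever some $W^{(l)}$ has rank at least two. Results hold for both forms unless one is named.

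**Subgradients.** At feasible points we use $g=e_\zeta$. Otherwise we use $g=e_\zeta+\rho\nabla_y(u^{\mathsf T}C(y)u)$ for a unit top eigenvector $u$. In the vector form, $\xi$ spans its own diagonal block. There we choose $u$ inside that block or its complement, so that $u_\xi^2\in\{0,1\}$. The subgradient method is $y_{t+1}=[y_t-\alpha_tg_t]_+$ with $\alpha_t\geq0$.

## 4 Main Theoretical Results

Let $\Delta(y)=J(y)-J^*$ be the gap and $\mathcal S$ the set of minimizers. We say that $J$ has *growth of order $q$* if
$$\operatorname{dist}(y,\mathcal S)=O\big(\Delta(y)^{1/q}\big)\quad\text{whenever }\Delta(y)\le1 .$$

### 4.1 Single-Layer and Generic Neural Networks

The dual of LipSDP assigns a vector to every input and hidden neuron. Call a neuron *active* if some optimal assignment gives it a nonzero pre-activation. When all neurons are active, the optimality conditions determine the multipliers by back-substitution from the output. This leads to our first result.

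**Theorem 1.** *If all hidden neurons are active, then $J$ has growth of order 2. This holds for every network with one hidden layer and scalar output. For any fixed layer sizes, it also holds for Lebesgue-almost every choice of weights.*

The proof is given in Appendix A.

### 4.2 Neural Networks with Two Hidden Layers

Inactive neurons can pass errors along a chain, taking a square root at each link. Fix $k\ge2$. Let $m$ be the power of two with $k\le m<2k$, and let $H$ consist of $k$ columns of an $m\times m$ Hadamard matrix. For $x\in\mathbb R^k$, put $\ell_1=\sqrt{5/3}\,x_1$ and $\ell_j=x_j$ for $j\ge2$. Define
$$
\begin{aligned}
o_j&=|\ell_j+\ell_{j+1}|+|\ell_j-\ell_{j+1}|+|\ell_j|\qquad(1\le j<k),\\
o_k&=\sqrt3\,\mathrm{ReLU}(\sqrt3\,x_k),\\
f_k(x)&=\frac1{\sqrt m}\sum_{l=1}^m\left|\frac{(Ho)_l}{\sqrt{3m}}\right| .
\end{aligned}\tag{3}
$$
Each $|t|$ is implemented as $\mathrm{ReLU}(t)+\mathrm{ReLU}(-t)$. The network has two hidden layers and $6k-5+2m<10k$ hidden neurons. Let $\tau_*$ be the multiplier of the unpaired neuron in $o_k$, and let $e_*$ be its coordinate direction.

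**Theorem 2.** *Let $q=2^k$. For the network $f_k$, we have $L=\sqrt5$, and $J$ has a unique minimizer $y^*$. Moreover:*

*(a) If $\Delta=\Delta(y)\le1$, then $y=y^*+be_*+O(\Delta^{2/q})$ for some $b=O(\Delta^{1/q})$.*

*(b) For small $\delta>0$ there is a feasible point $a_\delta=y^*+\delta e_*+O(\delta^2)$ with $\Delta(a_\delta)=\Theta(\delta^q)$.*

*Thus the least order of growth is exactly $2^k$. Conversely, every network has growth of order $2^{2N+1}$.*

The worst order over networks with at most $N$ neurons is therefore $2^{\Theta(N)}$. Since $f_k(0)=0$ and $f_k(e_1)=\sqrt5$, LipSDP equals the true Lipschitz constant here, so the flatness is not caused by a loose relaxation. The proof is given in Appendix B.

## 5 Consequences for First-Order Methods

**Polyak's method.** This method uses the optimal value to set $\alpha_t=\Delta(y_t)/\|g_t\|^2$.

**Theorem 3.** *If $J$ has growth of order $q\ge2$, Polyak's method reaches gap $\epsilon$ in $O(\epsilon^{-2+2/q})$ iterations, uniformly over bounded sets of starting points. Under Theorem 1 this is $O(\epsilon^{-1})$. In the scalar form, every network has starting points of gap $O(\epsilon)$ from which $\Omega(\epsilon^{-1})$ iterations are needed.*

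**Lower bounds on a fixed network.** A *proximal bundle method* minimizes $\widehat J(y)+\|y-y_t\|^2/(2\eta_t)$ over $y\ge0$, where $\widehat J\le J$ is any convex model. It accepts the minimizer $y^+$ as the next center $y_{t+1}$ only if
$$J(y_t)-J(y^+)\ge\beta\big(J(y_t)-\widehat J(y^+)\big),$$
where $\beta\in(0,1)$ is fixed. Spectral models of any size are allowed, and rejected steps are not counted.

**Theorem 4.** *Consider $f_k$ and let $q=2^k$.*

*(a) Fix $\theta\in(0,2)$. There is a nonempty, relatively open set of starting points from which the subgradient method, with any steps $\alpha_t\le\theta\Delta(y_t)/\|g_t\|^2$, satisfies*
$$\Delta(y_t)=\Omega\big(t^{-q/(2q-2)}\big)\quad\text{for all }t\ge1 .$$

*(b) Fix $\beta$ and $\bar\eta$. There is a nonempty, relatively open set of starting points from which the centers of any proximal bundle method with $\eta_t\le\bar\eta$ satisfy*
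$$\Delta(y_t)=\Omega\big(t^{-q/(q-2)}\big)\quad\text{for all }t\ge1 .$$

*(c) In the vector form, for each small $\epsilon$ there is a starting point of gap $O(\epsilon)$ with the following property. If the subgradient method with arbitrary step sizes reaches gap $\epsilon$ at time $T$, then*
$$T\cdot\max_{t\le T}\Delta(y_t)^2=\Omega(\epsilon^{2/q}).$$

Part (a) matches Theorem 3. For $k=8$, the network has 59 neurons and the iteration exponent is $2-1/128$. Part (c) says that any step-size rule that beats this exponent must let the gap rise far above its initial value. Theorems 3 and 4 are proved in Appendix C.

**The cost of the penalty.** We now use the vector form and the analytical initialization of Wang et al. (2024). This is a feasible point with $\lambda=0$ and $\zeta=\gamma=P^2$, where $P$ is the norm product. Consider the coordinatewise update
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad y_{t+1}=[y_t-\alpha_tm_t/D_t]_+ ,\tag{4}$$
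with $\beta_1\in[0,1)$, $m_{-1}=0$ and the convention $0/0=0$. We allow two choices of $D_t$.

1. The subgradient method with momentum has $D_t=1$. In this case set $\beta_2=1$ below.
2. ADAM (Kingma & Ba, 2015) has $D_t=\sqrt{Q_t}+\varepsilon_t$, where $Q_t=\beta_2Q_{t-1}+(1-\beta_2)g_t^2$, $Q_{-1}=0$, $\beta_2\in(0,1)$, and $\varepsilon_t\ge0$ is nondecreasing. The bias corrections are absorbed into $\alpha_t$ and $\varepsilon_t$.

**Theorem 5.** *Suppose $0<\alpha_t\le K\alpha_s$ for all $s\le t$. On every network, if*
$$2KT\beta_2^{-T/2}\le(1-\beta_1)\rho ,\qquad T\geq1,$$
*then $\sqrt{J(y_t)}\ge P/2$ for all $t\le T$.*

The cyclic schedule of LipDiff satisfies the hypothesis with $K$ depending only on $\beta_1,\beta_2$. For ADAM the barrier lasts $(2-o(1))\ln\rho/\ln(1/\beta_2)$ iterations as $\rho\to\infty$. The proof is given in Appendix D.

Choosing a smaller exact penalty cannot remove the barrier. Since $J(0)=\rho\|V\|^2$, exactness forces $\rho\ge L^2/\|V\|^2$. For example, compose $t\mapsto|2t|$ with itself $d$ times, using two neurons per layer. Then $P=4^d$, while $L=2^d$ is attained by $\tau=4^{d-l}$ on layer $l$. Every exact penalty is at least $4^d/2$. Hence the plain subgradient method needs more than $4^{d-1}/K$ iterations to certify a bound below $P/2$.

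## 6 Discussion

**Scope.** The lower bounds concern the stated methods with exact eigenvectors. We have not shown that the starting points in Theorem 4 include the analytical initialization, and that theorem does not cover ADAM. The almost-everywhere statement in Theorem 1 does not cover prescribed sparsity or weight sharing. Theorem 5 depends on the scaling of the layers: with unit-norm layers one may take $\rho$ close to $\rho_1=d+2$, and the barrier becomes short.

**Conclusion.** For Polyak's method, the exponent in the $O(\epsilon^{-2})$ guarantee drops to 1 on almost every fully connected network. No exponent below 2 holds for all networks, even with only two hidden layers and with constants that depend on the network.

## References

F. Alizadeh, J.-P. Haeberly, and M. Overton. Complementarity and nondegeneracy in semidefinite programming. *Math. Program.*, 1997.

J. Borwein, G. Li, and L. Yao. Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets. *SIAM J. Optim.*, 2014.

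Z. X. Chan and D. Sun. Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming. *SIAM J. Optim.*, 2008.

H. Chen and Z. Ren. FLIP: Fast and accurate global Lipschitz estimation for large feedforward networks. arXiv:2612.04353, 2026.

L. Ding. Growth and error bounds for overparameterized Burer–Monteiro formulations of semidefinite programs. arXiv:2612.00572, 2026.

L. Ding and B. Grimmer. Revisiting spectral bundle methods: Primal-dual (sub)linear convergence rates. *SIAM J. Optim.*, 2023.

D. Drusvyatskiy, G. Li, and H. Wolkowicz. A note on alternating projections for ill-posed semidefinite feasibility problems. *Math. Program.*, 2017.

M. Fazlyab, A. Robey, H. Hassani, M. Morari, and G. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. *NeurIPS*, 2019.

C. Helmberg and F. Rendl. A spectral bundle method for semidefinite programming. *SIAM J. Optim.*, 2000.

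H. Hu. Sharp singularity-degree bounds for equality-generated SDP-RLT relaxations of binary programs. arXiv:2608.29945, 2026.

D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

F.-Y. Liao, L. Ding, and Y. Zheng. An overview and comparison of spectral bundle methods for primal and dual semidefinite programs. arXiv:2307.07651, 2023.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

B. Polyak. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.*, 1969.

S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

J. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 2000.

Z. Wang, B. Hu, A. Havens, A. Araujo, Y. Zheng, Y. Chen, and S. Jha. On the scalability and memory efficiency of semidefinite programs for Lipschitz constant estimation of neural networks. *ICLR*, 2024.

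Y. Xu and S. Sivaranjani. ECLipsE: Efficient compositional Lipschitz constant estimation for deep neural networks. *NeurIPS*, 2024.

A. Xue, L. Lindemann, A. Robey, H. Hassani, G. Pappas, and R. Alur. Chordal sparsity for Lipschitz constant estimation of deep neural networks. *CDC*, 2022.

T. Yang and Q. Lin. RSG: Beating subgradient method without smoothness and strong convexity. *JMLR*, 2018.

## A Technical Proofs for Quadratic Growth

### A.1 From EP-LipSDP to LipSDP

The following lemma is a quantitative version of the equivalences in Wang et al. (2024).

**Lemma 1.** *LipSDP is strictly feasible, attains its minimum, and has $L>0$. Problem (2) is exact and has compact sublevel sets. There are constants with $0<g_0\le\|g\|\le G$ for all the subgradients we use. Moreover, there are fixed vectors $r_i$ and matrices $R_i\succeq0$ such that every $y$ with gap $\Delta\le1$ has feasible points $y'$ and $\hat y$ satisfying:*

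*(i) $y'=y+O(\Delta)$, $\lambda'=\lambda$, and $J^*\le\zeta'\le J^*+\Delta$;*

*(ii) $\hat y=y'+\sum_i\lambda_ir_i$, $\hat\lambda=0$, $\hat\zeta=\zeta'$, and $C(y')=C(\hat y)+\sum_i\lambda_iR_i$;*

*(iii) $M(s\hat\gamma,s\hat\tau)\preceq0$ and $s\hat\gamma=L^2+O(\Delta)$, where $s=1$ in the vector form and $s=\hat\zeta-\hat\gamma=L+O(\sqrt\Delta)$ in the scalar form.*

*Proof.* We repeatedly use
$$2z(p-z)\le p^2-z^2. \tag{5}$$
Put $t_d=1$ and $t_k=1+\|W^{(k)}\|^2t_{k+1}$ for $0\le k<d$, so that $\rho_1=t_0+1$. Let $h$ have entries $\zeta=\rho_1$, $\gamma=t_0$, $\lambda=0$, and $\tau=t_k$ on layer $k$. By (5) and telescoping,
$$C(y+\mu h)\preceq C(y)-\mu I\qquad(\mu\ge0).$$
In the vector form, a large multiple of $h$ shows that LipSDP is strictly feasible.

Take $\mu=\lambda^+_{\max}(C(y))$. Then $y'=y+\mu h$ is feasible and
$$J(y)=\zeta'+(\rho-\rho_1)\mu. \tag{6}$$
At infeasible points, $\langle g,h\rangle\le\rho_1-\rho<0$, which gives $g_0$. The bound $G$ holds because $C$ is affine.

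For neuron $i$ in layer $k$, let $r_i$ have entries $\lambda_i=-1$, $\tau_i=1$, $\gamma=c_i$, and
$$\tau=\|W_i\|^2\prod_{l=j}^{k-2}\|W^{(l)}\|^2\quad\text{on each layer }j<k .$$
Its other entries are zero. Adding $r_i$ to $y$ subtracts from $C(y)$ the matrix $R_i$ of the form
$$c_i\|x\|^2-z_i^2-2\sum_l(r_i)_{\tau_l}z_l(p_l-z_l). \tag{7}$$
This form is nonnegative by (5) and telescoping, which proves (ii).

If $M(\gamma,\tau)\preceq0$, the $2\times2$ minors give $\tau_iW_{il}^2\le4\tau_l$ for a hidden predecessor $l$, and $\tau_iW_{il}^2\le2\gamma$ for an input $l$. Hence $\tau=O(\gamma)$, and the minimum of LipSDP is attained. If $\gamma=0$, then $\tau=0$ and $V=0$. Thus $L>0$.In the vector form, feasibility of $\hat y$ means $\hat\gamma\le\hat\zeta$ and $M(\hat\gamma,\hat\tau)\preceq0$. In the scalar form, by a Schur complement, it means $s>0$ and $M(s\hat\gamma,s\hat\tau)\preceq0$. In that case,
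$$\hat\zeta-2L=\frac{(s-L)^2+(s\hat\gamma-L^2)}{s},\qquad s\le\hat\zeta .$$
Conversely, a feasible pair $(\gamma,\tau)$ of LipSDP gives the feasible point
$$(\gamma,\gamma,0,\tau)\qquad\text{or}\qquad(s+\gamma/s,\ \gamma/s,\ 0,\ \tau/s)\ \text{ for any }s>0, \tag{8}$$
in the vector and scalar forms respectively. Together with (6), these facts give exactness, (i) and (iii). Finally, $\hat y$ is bounded on sublevel sets and $\lambda_i\le\hat\tau_i$, so $y$ is bounded. ∎

### A.2 Proof of Theorem 1

By strict feasibility, $L^2$ is the attained maximum of $\|Vz^{(d)}\|^2$ over assignments of Euclidean vectors to the $x_j$ and $z_i$ such that
$$\sum_j\|x_j\|^2=1,\qquad\langle z_i,p_i-z_i\rangle=0\ \text{ for all }i. \tag{9}$$
The second condition is equivalent to $\|p_i-2z_i\|=\|p_i\|$.

**Active neurons determine the multipliers.** Averaging Gram matrices gives one optimal assignment with every $p_i\ne0$. Let $U$ have its vectors as rows. For feasible $(\gamma,\tau)$ with $\gamma=L^2+\epsilon$ bounded, (9) gives $\operatorname{tr}(-U^{\mathsf T}MU)=\epsilon$. Hence
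$$\|M(\gamma,\tau)U\|_F^2\le\|M(\gamma,\tau)\|\,\epsilon=O(\epsilon).$$
Fix an optimal $\tau^*$, so that $M(L^2,\tau^*)U=0$, and put $E=\tau-\tau^*$. Subtracting the rows of neuron $i$ gives
$$E_i(p_i-2z_i)+\sum_{l\text{ in the next layer}}E_lW_{li}z_l=O(\sqrt\epsilon).$$
Since $p_i-2z_i\ne0$, backward induction on the layers gives $E=O(\sqrt\epsilon)$. By Lemma 1, $\hat y=\hat y^*+O(\sqrt\Delta)$ for one fixed minimizer $\hat y^*$.

**The redundant multipliers.** Put $S=-C(\hat y^*)\oplus\operatorname{diag}(\hat\gamma^*,\hat\tau^*)$. Put $B_i=R_i\oplus\operatorname{diag}(r_i^+)$, where $r_i^+\ge0$ is the $(\gamma,\tau)$-part of $r_i$. These matrices are positive semidefinite, and feasibility of $y'$ gives
$$\sum_i\lambda_iB_i\preceq S+O(\sqrt\Delta)I .$$
If $B_i$ does not vanish on $\ker S$, testing with a fixed kernel vector gives $\lambda_i=O(\sqrt\Delta)$. Set $\lambda_i^*=0$ for these $i$.

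The remaining terms vanish on $\ker S$, so their sum is at most $(1+O(\sqrt\Delta))S$. Divide their coefficients by this factor to define the rest of $\lambda^*$. Then $\sum_i\lambda_i^*B_i\preceq S$. Therefore $\hat y^*-\sum_i\lambda_i^*r_i$ is a minimizer within $O(\sqrt\Delta)$ of $y$.

**One hidden layer with scalar output.** For fixed input vectors, the largest output norm allowed by (9) is
$$\tfrac12\Big\|\sum_lv_lp_l\Big\|+\tfrac12\sum_l|v_l|\,\|p_l\| .$$
Suppose that $p_i=0$ at an optimum. Replace each $x_j$ by $\sqrt{1-t^2}\,x_j+t(W_{ij}/\|W_i\|)e$, where $e$ is a new orthogonal unit vector. Every term loses at most $O(t^2)$, while term $i$ gains $t|v_i|\|W_i\|/2$. This contradicts optimality for small $t>0$.

**Almost every network.** Fix a neuron $i$ in layer $k$ and all weights except $W_i$. The assignments satisfying (9) with $z_i=0$ do not depend on $W_i$. Fix a maximizer among them.

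Suppose that $i$ is inactive for some $W_i$. Then every optimal assignment has $p_i=0$, hence $z_i=0$. Our fixed assignment is therefore optimal, and so satisfies $W_iz^{(k-1)}=0$. Its layer $z^{(k-1)}$ is nonzero, because otherwise all later layers would vanish and $L$ would be zero. Thus $W_i$ lies in a fixed proper subspace.

The set of weights with an inactive neuron is semialgebraic, so it is null by Fubini's theorem. ∎

## B Proof of Theorem 2

### B.1 The Example

Let $I_0$ be the $2m$ neurons of the second layer. For $1\le j<k$, let $I_j$ be the six neurons in $o_j$, and let $I_j'\subset I_j$ be the four that read $\ell_{j+1}$.

Make the invertible substitution $z_i=(p_i+w_i)/2$. The form (1) becomes
$$-\gamma\|x\|^2+\frac12\sum_i\tau_i(p_i^2-w_i^2)+\frac1{4m}\Big(\sum_{I_0}w_i\Big)^2. \tag{10}$$
The second-layer pre-activations are $\pm(Ho)_l/\sqrt{3m}$, where now $o_j=\frac12\sum_{I_j}w_i$ for $j<k$ and $o_k=\sqrt3z_*$. Let $\bar\tau$ be the mean of $\tau$ over $I_0$. If only one entry $o_j$ of $o$ is nonzero, then
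$$\tfrac12\sum_{I_0}\tau_ip_i^2=\bar\tau o_j^2/3 .$$

Restrict (10) in turn to the variables $w_{I_0}$, $w_{I_j}$, $x_1$, $x_j$, and $(x_k,w_*)$. By Cauchy–Schwarz and a $2\times2$ Schur complement, these restrictions are all nonpositive if and only if $\tau>0$, $2\tau_*>\bar\tau$, and
$$\frac1{2m}\sum_{I_0}\frac1{\tau_i}\le1,\qquad\bar\tau\sum_{I_j}\frac1{\tau_i}\le6\quad(1\le j<k), \tag{11}$$
$$\frac56\sum_{I_1}\tau_i\le\gamma,\qquad\frac12\sum_{I_j}\tau_i+\frac12\sum_{I'_{j-1}}\tau_i\le\gamma\quad(1<j<k), \tag{12}$$
$$\frac{3\tau_*^2}{2\tau_*-\bar\tau}+\frac12\sum_{I'_{k-1}}\tau_i\le\gamma. \tag{13}$$
These conditions are necessary for feasibility. They are also sufficient when $\tau=1$ on $I_0$ and $\tau$ is constant on each $I_j'$. Indeed, then $\frac12\sum_{I_0}p_i^2=\|o\|^2/3$ and the cross terms $\ell_j\ell_{j+1}$ cancel, so (10) is the sum of its restrictions.

In particular, $(\gamma,\tau)=(5,\mathbf 1)$ is feasible. Conversely, (11) gives $\bar\tau\ge1$ and $\sum_{I_1}\tau_i\ge6\bar\tau$, so (12) gives $\gamma\ge5\bar\tau\ge5$. Hence $L^2=5$.

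**Part (a).** Let $(5+\epsilon,\tau)$ be feasible with $\epsilon$ bounded, so that $\tau$ is bounded. Put $E_j=\max_{I_j}|\tau_i-1|$ and $\phi(t)=t+1/t-2=(t-1)^2/t$. From (11)–(13) and $\bar\tau\ge1$, we obtain
$$\frac1{2m}\sum_{I_0}\phi(\tau_i)\le\bar\tau-1\le\frac\epsilon5,\qquad\sum_{I_1}\phi(\tau_i)\le\frac{6\epsilon}5,$$
$$\sum_{I_j}\phi(\tau_i)\le2\epsilon+4E_{j-1}\quad(1<j<k),\qquad\frac{3(\tau_*-1)^2}{2\tau_*-1}\le\epsilon+2E_{k-1}.$$
Thus $E_0=O(\sqrt\epsilon)$, $E_j=O(\epsilon^{2^{-j}})$ for $1\le j<k$, and $\tau_*-1=O(\epsilon^{1/q})$.

Now take $y$ with gap $\Delta\le1$, and apply these estimates to the pair $(s\hat\gamma,s\hat\tau)$ of Lemma 1. It remains to bound $\lambda$.

Let $u$ have $\xi=0$, $x=e_1$ and $w=0$. Then $z=p/2$, and the second layer vanishes. Since $s\sum_{I_1}\hat\tau_i\ge6$,
$$u^{\mathsf T}C(\hat y)u=-\hat\gamma+\tfrac56\sum_{I_1}\hat\tau_i\ge-O(\Delta).$$
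By (7), $u^{\mathsf T}R_iu$ equals $c_i-\frac34p_i^2$ in the first layer and $c_i-\frac12\|W_i\|^2\|W^{(0)}e_1\|^2$ in the second. Both are at least $c_i/4>0$. As $C(y')\preceq0$, Lemma 1(ii) gives $\lambda=O(\Delta)$.

Let $y^*$ be the image of $(5,\mathbf 1)$ under (8), with $s=\sqrt5$ in the scalar form. Since $\sqrt\Delta\le\Delta^{2/q}$, part (a) follows. Taking $\Delta=0$ gives uniqueness.

**Part (b).** For small $\delta>0$, define
$$\sigma_{k-1}=\frac{3\delta^2}{2(1+2\delta)},\qquad\sigma_{j-1}=\frac{3\sigma_j^2}{1-3\sigma_j}\quad(1\le j<k).$$
Then $\sigma_j=\Theta(\delta^{2^{k-j}})$. Set $\tau_*=1+\delta$ and
$$\tau=1\text{ on }I_0,\qquad\tau=1-\sigma_j\text{ on }I_j',\qquad\tau=\frac{1-\sigma_j}{1-3\sigma_j}\text{ on }I_j\setminus I_j' .$$
Direct substitution gives
$$\sum_{I_j}\frac1{\tau_i}=6,\qquad\frac12\sum_{I_j}\tau_i=3+2\sigma_{j-1},\qquad\frac{3\tau_*^2}{2\tau_*-1}=3+2\sigma_{k-1}.$$
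So (11)–(13) hold with equality for $\gamma=5+\frac{10}3\sigma_0=5+\Theta(\delta^q)$. Applying (8) as above, and rescaling $\delta$ in the scalar form, gives $a_\delta$.

### B.2 The General Bound

We recall the argument of Sturm (2000). Let $F$ be an affine symmetric matrix function on $\mathbb R^n$ for which $F\succeq0$ has a solution. We claim that, on bounded sets, $F(y)\succeq-\epsilon I$ with $\epsilon\le1$ places $y$ within $O(\epsilon^{2^{-n}})$ of a solution.

We use induction on $n$, the case $n=0$ being trivial. Remove the common kernel of all the matrices $F(y)$. If nothing remains, every point is a solution. If some $F(\bar y)$ is positive definite, it suffices to move $O(\epsilon)$ toward $\bar y$.

Otherwise, separation gives a nonzero $X\succeq0$ for which $\langle X,F(\cdot)\rangle$ is a nonpositive constant. The constant is zero because a solution exists. Then $\langle X,F(y)+\epsilon I\rangle=O(\epsilon)$, which implies $F(y)X=O(\sqrt\epsilon)$. The affine space $\{F(\cdot)X=0\}$ contains every solution, and it is proper because the common kernel was removed. Projecting onto it moves $y$ by $O(\sqrt\epsilon)$, and induction proves the claim.

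Apply the claim to $F(\gamma,\lambda,\tau)=-C(J^*,\gamma,\lambda,\tau)\oplus\operatorname{diag}(\gamma,\lambda,\tau)$. It has $2N+1$ variables, its solutions describe $\mathcal S$, and Lemma 1(i) gives $\epsilon=O(\Delta)$. ∎

## C Proofs of the Iteration Bounds

Write $\Delta_t=\Delta(y_t)$. For every $a\ge0$, the subgradient method satisfies
$$\|y_{t+1}-a\|^2\le\|y_t-a\|^2-2\alpha_t\big(\Delta_t-\Delta(a)\big)+\alpha_t^2\|g_t\|^2. \tag{14}$$

**Lemma 2.** *For the methods in Theorem 4(a) and (b), there are constants $A$ and $\kappa\ge0$ such that $\Phi_t(a)=(\|y_t-a\|^2+\kappa\Delta_t)^{1/2}$ obeys*
$$\Phi_{t+1}(a)^2\le\Phi_t(a)^2+A\,\Delta(a)^\nu\,\mathbf 1\big[\Delta_t<A\Delta(a)\big] \tag{15}$$
*for all $a\ge0$, on any network. Here $\nu=2$ and $\kappa=0$ in case (a), and $\nu=1$ in case (b).*

*Proof.* In case (a), the increment in (14) is at most $\alpha_t(2\Delta(a)-(2-\theta)\Delta_t)$. It is positive only if $\Delta_t<2\Delta(a)/(2-\theta)$. In that case $\alpha_t\le2\Delta_t/g_0^2=O(\Delta(a))$.

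In case (b), optimality of $y_{t+1}$ in the proximal problem and the acceptance test give
$$
\begin{aligned}
\|y_{t+1}-a\|^2-\|y_t-a\|^2&\le2\eta_t\big(\widehat J(a)-\widehat J(y_{t+1})\big)\\
&\le2\eta_t\big(\Delta(a)-\Delta_t\big)+\frac{2\eta_t}\beta(\Delta_t-\Delta_{t+1}).
\end{aligned}
$$
Also $\widehat J(y_{t+1})\le\widehat J(y_t)\le J(y_t)$, so $\Delta_{t+1}\le\Delta_t$. Take $\kappa=2\bar\eta/\beta$. ∎

### C.1 Proof of Theorem 3

Let $d_t=\operatorname{dist}(y_t,\mathcal S)^2$. By (14), $d_t$ is nonincreasing and
$$d_{t+1}\le d_t-\Delta_t^2/G^2\le d_t-\Omega(d_t^q).$$
The last inequality also holds when $\Delta_t>1$, because $d_t\le d_0$. By convexity, $d_{t+1}^{1-q}\ge d_t^{1-q}+\Omega(1)$, so $d_t=O(t^{-1/(q-1)})$. Summing the first inequality over $t\le j<2t$ gives
$$\min_{j<2t}\Delta_j^2\le G^2d_t/t=O(t^{-q/(q-1)}),$$
which is the upper bound.

For the lower bound, start at the scalar point $a$ of (8), with an optimal pair and $s=L+\delta$. Its gap is $\delta^2/(L+\delta)$, so Lemma 2 gives $\|y_t-a\|^2=O(t\delta^4)$.

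The linear function $\psi(y)=\zeta-\gamma-\sum_ic_i\lambda_i$ equals $L+\delta$ at $a$. It therefore stays above $L+\delta/2$ for $\Omega(\delta^{-2})$ steps. By Lemma 1, $\psi(y)=L+O(\sqrt{\Delta(y)})$ when $\Delta(y)\le1$. So the gap is $\Omega(\delta^2)$ during these steps. Take $\delta$ to be a large constant multiple of $\sqrt\epsilon$. ∎

### C.2 Proof of Theorem 4

**Parts (a) and (b).** Say that time $t$ is *at scale $\delta$* if $\Phi_t(y^*+\delta e_*)<\delta/10$. For small $\delta_0$, the starting points at scale $\delta_0$ form a relatively open set containing $a_{\delta_0}$. We show that an iterate at scale $\delta$ can approach $y^*$ only by passing slowly to scale $\delta/4$.

Let $t$ be at scale $\delta\le\delta_0$, and put $a=a_{3\delta/4}$. For small $\delta_0$, we have $\|a-y^*-\frac34\delta e_*\|\le\delta/100$. Since $\Phi_t$ is 1-Lipschitz,
$$\Phi_t(a)\le0.36\,\delta,\qquad\Phi_t(y^*)\le1.1\,\delta .$$
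By (15) applied to $y^*$, the second bound persists at all later times.

Let $t'\ge t$ be the first time with $\Phi_{t'+1}(a)>\delta/2$, possibly infinite. For $t\le j\le t'$, we have $\|y_j-a\|\le\delta/2$ and hence $\|y_j-y^*\|\ge0.24\,\delta$. Theorem 2(a) gives
$$\Delta_j=\Omega(\delta^q)\qquad(t\le j\le t'). \tag{16}$$

Suppose that $t'$ is finite. Each step increases $\Phi(a)^2$ by at most $O(\delta^{\nu q})$, so
$$t'-t=\Omega(\delta^{2-\nu q}). \tag{17}$$
The potential increases at time $t'$, so the indicator in (15) gives $\Delta_{t'}=O(\delta^q)$. Since $q\ge4$, it follows that $\|y_{t'}-a\|=\delta/2+o(\delta)$.

By Theorem 2(a), $y_{t'}=y^*+be_*+O(\delta^2)$ for some $b$. Thus $b=\delta/4+o(\delta)$ or $b=5\delta/4+o(\delta)$. The second option contradicts $\Phi_{t'}(y^*)\le1.1\,\delta$. Therefore $t'$ is at scale $\delta/4$, provided that $\delta_0$ is small enough.

By induction, we obtain times $0=t_0<t_1<\cdots$ at scales $\delta_n=4^{-n}\delta_0$, possibly ending with an infinite interval. For $n\ge1$ and $t_n\le j\le t_{n+1}$, (17) gives $j=\Omega(\delta_n^{2-\nu q})$. Then (16) gives
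$$\Delta_j=\Omega\big(j^{-q/(\nu q-2)}\big).$$
On the first interval this follows from (16) directly. Taking $\nu=2$ and $\nu=1$ proves (a) and (b).

**Part (c).** Start at $a=a_\delta$, where $\delta$ is a large constant multiple of $\epsilon^{1/q}$. By Theorem 2, every point of gap at most $\epsilon$ is at distance at least $\delta/2$ from $a$. In particular $T\ge1$.

Let $\Gamma=\max_{t\le T}\Delta_t$. The claim is trivial if $\Gamma$ exceeds a small constant. Otherwise, Lemma 1(i) gives $\zeta_t=5+O(\Gamma)>0$, so the projection never acts on $\zeta$. Since $u_\xi^2\in\{0,1\}$ and $\rho>2$, the $\zeta$-entry of $g_t$ has absolute value at least one. Hence
$$\alpha_t\le|\zeta_{t+1}-\zeta_t|=O(\Gamma).$$
As $\Delta(a)\le\Gamma$, summing (14) gives $\delta^2/4\le\|y_T-a\|^2=O(T\Gamma^2)$. ∎

## D Proof of Theorem 5

The hypothesis implies $\rho\ge2$. The first diagonal entry of $C(y)$ is at least $\gamma-\zeta$, so $J(y)\ge\max(\zeta,\gamma)$.

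The initial point is feasible, so the first step only lowers $\zeta$. Thus $\gamma_1=P^2$, which settles $t\le1$. Since the hypothesis persists when $T$ decreases, it remains to bound $J(y_T)$ for $T\ge2$.

Let $b_t=1$ if step $t$ uses the eigenvector $\pm e_\xi$, and $b_t=0$ otherwise. At $y_1$, only the $\xi$-block is violated, so $b_1=1$. We have $g_{t,\zeta}=1-\rho b_t$. Also $g_{t,\gamma}=\rho$ if $b_t=1$, and $g_{t,\gamma}\le0$ otherwise. Define
$$\bar b_t=(1-\beta_1)\sum_{j\le t}\beta_1^{t-j}b_j,\qquad h_t=\alpha_t/D_{t,\zeta}.$$
Projection only increases coordinates, so (4) gives
$$\zeta_{t+1}\ge\zeta_t+h_t(\rho\bar b_t-1),\qquad\gamma_{t+1}\ge\gamma_t-\alpha_t\rho\bar b_t/D_{t,\gamma}. \tag{18}$$

We claim that $D_{t,\zeta}\le\frac32D_{t,\gamma}$ for $1\le t<T$. This is clear if $D_t=1$. For ADAM, use $g_{t,\zeta}^2\le1+\rho^2b_t\le1+g_{t,\gamma}^2$ and $b_1=1$ to obtain
$$Q_{t,\zeta}\le Q_{t,\gamma}+(1-\beta_2)T,\qquad Q_{t,\gamma}\ge(1-\beta_2)\beta_2^T\rho^2\ge(1-\beta_2)T .$$
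Thus $Q_{t,\zeta}\le2Q_{t,\gamma}$, which proves the claim.

By (18), the quantity $\frac32\zeta+\gamma$ therefore falls by at most $\frac32h_t$ at step $t$. With $\Sigma=\sum_{t=1}^{T-1}h_t$, we get
$$\tfrac32\zeta_T+\gamma_T\ge P^2-\tfrac32\Sigma. \tag{19}$$

Next, $D_{t,\zeta}\ge\beta_2^{T/2}D_{1,\zeta}$ and $\alpha_t\le K\alpha_1$. Hence
$$\Sigma\le KT\beta_2^{-T/2}h_1\le\tfrac12(1-\beta_1)\rho h_1 .$$
Summing the first inequality of (18), and using $\bar b_1=1-\beta_1$, gives
$$\zeta_T\ge(1-\beta_1)\rho h_1-\Sigma\ge\Sigma .$$
Substituting this into (19) yields $P^2\le3\zeta_T+\gamma_T\le4J(y_T)$. ∎
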